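# Solvability thresholds and finite algorithms for a perturbed system of nonconvex mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the quadratic term in the perturbed system of Rahaman, Pang, Ishtyak and Ahmad must be to guarantee a solution when convexity is dropped. We treat $n$ mixed variational inequalities in Hilbert spaces, governed by a single-valued, strongly monotone, $\gamma$-cocoercive mapping that need not be a gradient. For convex conic constraints and sublinear costs with positive set-up charges, we find the exact condition under which all such systems are solvable. With equal charges and a common perturbation constant $\alpha$, it reads $\alpha\ge (n+1)/(4\gamma)$. For convex costs on arbitrary closed subsets of the real line, $\alpha\ge(1+\sqrt n)/(4\gamma)$ suffices, and this is best possible for $n\le2$. For a single inequality, solvability for all data with $m$ convex pieces is equivalent to a cyclic inequality for the mapping. This gives the exact threshold in terms of the monotonicity and Lipschitz constants.

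**MSC:** 47H05; 47J20; 49J40; 65K15; 90C33

**Keywords:** perturbed system; nonconvex variational inequality; cocoercivity; set-up cost; hard thresholding

## 1 Introduction

Existence theory for mixed variational inequalities [1] and equilibrium problems [2] rests largely on convexity. In 2017, Rahaman *et al.* [3] added a term $\alpha_i\|f_i(y_i)-f_i(x_i)\|^2$ to each inequality of a system of quasi-equilibrium-like problems, and noted that this enlarges the solution set. Under their convexity hypotheses the two solution sets in fact coincide (Remark 2.1). The term becomes useful for nonconvex data, where the unperturbed system may have no solution. This raises the question studied here: *how large a perturbation makes up for the loss of convexity?*

For gradient mappings the answer is known. Half the Lipschitz constant suffices whenever the associated minimization problem is solvable, whatever the number of components. This fact underlies the work of Blumensath and Davies [4] on hard thresholding and of Beck and Eldar [5] on sparsity constraints. Later, Dao and Tam [6] proved local convergence of proximal methods near fixed points for minima of finitely many convex functions, and Fabiani *et al.* [7] used proximal terms in mixed-integer potential games.

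Without a potential there is no function to minimize. Bounkhel *et al.* [8] worked on uniformly prox-regular sets. Fabiani and Sagratella [9] gave an existence condition for unperturbed mixed-integer games that depends on the equilibrium of the relaxed game. To our knowledge, the least perturbation that works for a whole class of non-potential systems has not been determined.

In this article we consider single-valued, strongly monotone, Lipschitz mappings and three kinds of nonconvexity. Theorem 3.1 gives the exact answer for one inequality with $m$ convex pieces. Theorem 4.1 gives it for $n$ components with conic constraints, sublinear costs and set-up charges. For equal charges the threshold grows linearly in $n$, in contrast to the gradient case. Theorem 4.2 gives, for scalar components with convex costs, a constant independent of the closed constraint sets. It is optimal among common constants for two components, the number considered in [3].

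## 2 Preliminaries and formulation of problem

Let $I=\{1,\dots,n\}$ and let $H=H_1\times\dots\times H_n$ be a product of real Hilbert spaces. The indicator function $\iota_C$ equals $0$ on $C$ and $+\infty$ elsewhere. Let $F=(F_1,\dots,F_n):H\to H$. For $i\in I$, let $K_i\subseteq H_i$ be nonempty, $\phi_i:K_i\to\mathbb R$, and $\alpha_i>0$. We seek $x\in K=K_1\times\dots\times K_n$ such that

$$\langle F_i(x),y_i-x_i\rangle+\phi_i(y_i)-\phi_i(x_i)+\alpha_i\|y_i-x_i\|^2\ge0,\quad\forall y_i\in K_i,\ i\in I.\tag{1}$$

For $n=2$, this is the form taken by the system of [3] when all mappings are single-valued, $N_i$ is the inner product, $\eta_i(y,x)=y-x$, $f_i$ is the identity, and $\phi_i$ does not depend on its first argument. We impose neither the convexity of $K_i$ nor Assumption (*) of [3].

We record three special cases.

(i) If all $\alpha_i=\alpha$, then (1) is equivalent to the single inequality obtained by summing over $i$. Its solutions are the fixed points of the set-valued map $x\mapsto\operatorname{prox}_{s\Psi}(x-sF(x))$, where $s=1/(2\alpha)$ and $\Psi(y)=\sum_i(\phi_i+\iota_{K_i})(y_i)$.

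(ii) Suppose $F_i=\nabla_{x_i}J_i$ with $J_i$ convex in $x_i$. Then a solution is a pure equilibrium of the game with costs $J_i+\phi_i$ in which a deviation incurs the switching cost $\alpha_i\|y_i-x_i\|^2$.

(iii) If $F=\nabla f$ is $L$-Lipschitz and all $\alpha_i\ge L/2$, then every minimizer of $f+\sum_i\phi_i$ on $K$ solves (1), by the descent lemma.

**Definition 2.1** Let $\mu,\gamma>0$. The mapping $F$ is

(i) $\mu$-strongly monotone if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$;

(ii) $\gamma$-cocoercive if $\langle F(x)-F(y),x-y\rangle\ge\gamma\|F(x)-F(y)\|^2$ for all $x,y$.

We write $F\in\mathcal F_\gamma$ if $F$ is $\gamma$-cocoercive and $\mu$-strongly monotone for some $\mu>0$.

Members of $\mathcal F_\gamma$ are $1/\gamma$-Lipschitz. Conversely, a $\mu$-strongly monotone, $L$-Lipschitz mapping belongs to $\mathcal F_{\mu/L^2}$. The identity

$$\|2\gamma u-v\|^2=\|v\|^2-4\gamma\bigl(\langle u,v\rangle-\gamma\|u\|^2\bigr)\tag{2}$$

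shows that $F$ is $\gamma$-cocoercive exactly when $2\gamma F-\mathrm{Id}$ is nonexpansive.

**Definition 2.2** We say that (1) has

(i) *$m$ convex pieces* if $n=1$ and $\phi_1+\iota_{K_1}$ is the minimum of $m$ proper lower semicontinuous convex functions;

(ii) *set-up charges* $\lambda_1,\dots,\lambda_n>0$ if each $K_i$ is a closed convex cone, $\phi_i(0)=0$, and $\phi_i(y)=\psi_i(y)+\lambda_i$ for $y\ne0$, where $\psi_i:H_i\to\mathbb R$ is continuous and sublinear.

**Lemma 2.1** *Let $C$ be convex, $x\in C$, $f$ affine on $C$, and $h:C\to\mathbb R$ convex with $h(x)=0$. If $h(y)+\alpha\|f(y)-f(x)\|^2\ge0$ on $C$, then $h\ge0$ on $C$.*

*Proof* Testing at $x+t(y-x)$ gives $th(y)+\alpha t^2\|f(y)-f(x)\|^2\ge0$. Divide by $t$ and let $t\downarrow0$. □

**Remark 2.1** Hypotheses (i), (iii), (v) and (vi) of [3, Theorem 3.1] make Lemma 2.1 applicable to each inequality of the full multi-valued system of [3]. Under them, its solution set is the same for all $\alpha_i\ge0$.

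**Theorem 2.1** (Kirszbraun [10]) *A $q$-Lipschitz mapping from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a $q$-Lipschitz extension to $\mathbb R^n$.*

**Lemma 2.2** ([11], applied coordinatewise) *If $z^1,\dots,z^m\in H$ have sum zero and $z^{m+1}=z^1$, then*
$$\sum_k\|z^{k+1}-z^k\|^2\ge4\sin^2(\pi/m)\sum_k\|z^k\|^2.$$

## 3 Formulation of the auxiliary system and existence result

Given proper lower semicontinuous convex functions $\Psi_i$ on $H_i$, the auxiliary system asks for $x\in H$ such that

$$x_i\ \text{ minimizes }\ \Psi_i+\langle F_i(x),\cdot\rangle,\quad i\in I.\tag{3}$$

If $F$ is $\mu$-strongly monotone and $L$-Lipschitz, then (3) has exactly one solution. Indeed, its solutions are the fixed points of $x\mapsto(\operatorname{prox}_{\rho\Psi_i}(x_i-\rho F_i(x)))_{i\in I}$, which is a contraction for $\rho=\mu/L^2$.

The following comparison of two auxiliary systems drives both algorithms of Section 4.

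**Lemma 3.1** *Let $F\in\mathcal F_\gamma$, and let $x,x'$ solve (3) for $(\Psi_i)$ and $(\Psi_i')$, respectively. Let $d\in[0,\infty)^n$. Assume that, for each $i$, one of the following holds:*

(i) $\Psi_i=\Psi_i'$;

(ii) $\|x_i-x_i'\|\le d_i$;

(iii) $H_i=\mathbb R$, $\Psi_i=\psi+\iota_{[p-d_i,\,q+d_i]}$ *and* $\Psi_i'=\psi+\iota_{[p,q]}$, *for some extended-valued convex $\psi$ and $p\le q$.*

*Then, with $\|d\|$ the Euclidean norm,*
$$\|F_i(x')-F_i(x)\|\le\frac{d_i+\|d\|}{2\gamma},\quad i\in I.$$

*Proof* We first find $\bar x_i$ such that
$$\|\bar x_i-x_i\|\le d_i,\qquad\langle F_i(x')-F_i(x),x_i'-\bar x_i\rangle\le0.$$
In case (ii), take $\bar x_i=x_i'$. In case (i), take $\bar x_i=x_i$, and in case (iii) take the projection of $x_i$ onto $[p,q]$. In these last two cases $\bar x_i$ minimizes $\Psi_i'+\langle F_i(x),\cdot\rangle$. For (iii), this follows from convexity, since $\bar x_i$ lies between $x_i$ and every point of $[p,q]$. Adding the minimality inequalities for $\bar x_i$ and $x_i'$ gives the required sign.

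Put $w_i=\|F_i(x')-F_i(x)\|$. Cocoercivity now yields
$$\gamma\sum_iw_i^2\le\langle F(x')-F(x),x'-x\rangle\le\sum_id_iw_i.$$
This says that $\|w-d/(2\gamma)\|\le\|d\|/(2\gamma)$, and the assertion follows. □

We can now answer the question for finitely many convex pieces.

**Theorem 3.1** *Let $n=1$, $m\ge2$, $\alpha=\alpha_1>0$, $0<\mu\le L$, and $\theta=\arccos(\mu/L)$. Let $F$ be $\mu$-strongly monotone and $L$-Lipschitz.*

(i) *Problem (1) is solvable for all data with $m$ convex pieces if and only if*
$$\sum_{k=1}^m\Bigl(\langle F(x^{k+1})-F(x^k),x^k\rangle+\frac{\|F(x^{k+1})-F(x^k)\|^2}{4\alpha}\Bigr)\le0\tag{4}$$
*for all $x^1,\dots,x^m\in H$, where $x^{m+1}=x^1$.*

(ii) *Condition (4) holds if*
$$2\alpha\sin(\pi/m-\theta)\ge L\sin(\pi/m).\tag{5}$$

(iii) *If (5) fails, then (1) has no solution for some linear, $\mu$-strongly monotone, $L$-Lipschitz mapping of the plane, with $\phi_1=0$ and $K$ a union of $m$ lines.*

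*Proof* Write $u^k=F(x^k)$ and $d^k=u^{k+1}-u^k$.

(i) Assume (4), and let $\Psi=\phi_1+\iota_K=\min_k\Psi^k$. Let $x^k$ solve (3) for $\Psi^k$, and put
$$E_k=\Psi^k(x^k)+\langle u^k,x^k\rangle=\min\bigl(\Psi^k+\langle u^k,\cdot\rangle\bigr).$$
Suppose no $x^k$ solves (1). Since $\Psi(x^k)\le\Psi^k(x^k)$, for each $k$ there are $y$ and $l=l(k)$ with
$$\Psi^l(y)+\langle u^k,y\rangle+\alpha\|y-x^k\|^2<E_k.$$
As $E_l\le\Psi^l(y)+\langle u^l,y\rangle$, we obtain
$$E_l-E_k<\langle u^l-u^k,y\rangle-\alpha\|y-x^k\|^2\le\langle u^l-u^k,x^k\rangle+\frac{\|u^l-u^k\|^2}{4\alpha}.$$
The map $k\mapsto l(k)$ has a cycle of length at most $m$. Summing along it contradicts (4), because a shorter cycle can be padded by repeating a point.

Conversely, suppose the terms $\sigma_k$ in (4) have sum $\sigma>0$. Choose reals $E_k$, indexed cyclically, with $E_{k+1}-E_k=\sigma_k-\sigma/m$. Put $\Psi^k=E_k-\langle u^k,\cdot\rangle$, $K=H$, and $\phi_1=\min_k\Psi^k$.

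Let $x$ solve (1), and choose $k$ with $\phi_1(x)=\Psi^k(x)$. Then $\langle F(x)-u^k,y-x\rangle+\alpha\|y-x\|^2\ge0$ for all $y$. Hence $F(x)=u^k$, so $x=x^k$. But at $y=x^k+d^k/(2\alpha)$, the left side of (1) is at most
$$E_{k+1}-E_k-\langle d^k,y\rangle+\frac{\|d^k\|^2}{4\alpha}=-\frac\sigma m<0.$$

(ii) Put
$$D=\sum_k\|d^k\|^2,\qquad X=\sum_k\|x^{k+1}-x^k\|^2,\qquad P=\sum_k\langle d^k,x^{k+1}-x^k\rangle.$$
We may assume $D>0$. Since $P\ge\mu X$ and $D\le L^2X$, we have $P=\sqrt{DX}\cos\beta$ with $0\le\beta\le\theta$. Moreover, (5) forces $\theta<\pi/m$.

Set $z^k=x^k-(P/D)u^k-\bar z$, with $\bar z$ chosen so that $\sum_kz^k=0$. Then $\sum_k\|z^{k+1}-z^k\|^2=X\sin^2\beta$. The parallelogram law and Lemma 2.2 give
$$\sum_k\|z^k+z^{k+1}\|^2\le X\cot^2(\pi/m)\sin^2\beta.$$
Both $\sum_kd^k$ and $\sum_k\langle d^k,u^k+u^{k+1}\rangle$ vanish. Therefore
$$2\sum_k\langle d^k,x^k\rangle=\sum_k\langle d^k,z^k+z^{k+1}\rangle-P\le-\sqrt{DX}\,\frac{\sin(\pi/m-\beta)}{\sin(\pi/m)}\le-\frac D{2\alpha},$$
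where the last step uses $\sqrt{DX}\ge D/L$ and (5). This is (4).

(iii) Identify the plane with $\mathbb C$. Put $\vartheta=\min\{\theta,\pi/m\}$, $\omega=e^{2\pi\mathrm i/m}$, and $s=L/(2\alpha)$. The failure of (5) gives
$$0\le\sin(\pi/m-\vartheta)<s\sin(\pi/m).\tag{6}$$
The mapping $F(x)=Le^{-\mathrm i\vartheta}x$ has the required constants, since $L\cos\vartheta\ge\mu$. Let $K$ be the union of the lines $\ell_k=\omega^k\{y:\operatorname{Re}y=\cos\vartheta\}$, $0\le k<m$.

By Lemma 2.1, a solution lying on $\ell_k$ solves (3) for $\iota_{\ell_k}$, so it equals $\omega^ke^{\mathrm i\vartheta}$. By symmetry we may take $k=0$. Then (1) says that $e^{\mathrm i\vartheta}-s$ has distance at least $s$ from $K$. Its signed distance from $\ell_1$, however, is
$$2\sin(\pi/m)\sin(\pi/m-\vartheta)+s\cos(2\pi/m).$$
This is less than $s$ by (6). It exceeds $-s$ because the first term is nonnegative, and is positive when $m=2$. Thus there is no solution. □

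**Remark 3.1** With $T=F/(2\alpha)$, condition (4) reads $\sum_k\langle x^k-Tx^k,Tx^k-Tx^{k+1}\rangle\ge0$. Bartz *et al.* [12] used this inequality to characterize resolvents of $m$-cyclically monotone operators. The role of the angle $\pi/m$ for rotations goes back to Asplund [13]. What Theorem 3.1 adds is the connection with solvability.

**Remark 3.2** If $\mu/L\le1/2$, three lines in the plane can defeat every $\alpha$. A constant valid for all of $\mathcal F_\gamma$ must therefore use more structure than the number of pieces.

## 4 Iterative algorithms and convergence analysis

We now use the product structure of the system. Both algorithms below terminate after finitely many auxiliary systems.

Suppose first that (1) has set-up charges, and put $r_i=\sqrt{\lambda_i/\alpha_i}$. For $S\subseteq I$, let $x(S)$ solve (3) with $\Psi_i=\iota_{\{0\}}$ for $i\in S$ and $\Psi_i=\psi_i+\iota_{K_i}$ otherwise.

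**Iterative Algorithm 4.1** Start with $S=\emptyset$. While some $j\notin S$ satisfies $\|x_j(S)\|<r_j$, add one such $j$ to $S$. Return $x(S)$.

**Theorem 4.1** *Fix $\gamma>0$ and $\alpha_i,\lambda_i>0$ for $i\in I$. All systems (1) with these set-up charges and $F\in\mathcal F_\gamma$ are solvable if and only if*
$$4\gamma\alpha_ir_i\ge r_i+\sum_{j\in I}r_j,\quad\forall i\in I.\tag{7}$$
*Under (7), Algorithm 4.1 returns a solution after solving at most $n+1$ auxiliary systems. If (7) fails, there is an unsolvable system with $H_i=K_i=\mathbb R$ and $\psi_i=0$.*

*Proof* *Sufficiency.* The bound on the number of steps is clear. Let $x=x(S)$ be the output.

If $i\notin S$, then $x_i\neq0$ minimizes $\psi_i+\langle F_i(x),\cdot\rangle$ on $K_i$. This gives (1) for $y_i\ne0$. It also gives (1) for $y_i=0$, since $\alpha_i\|x_i\|^2\ge\lambda_i$.

Now let $i\in S$, and let $\bar x$ be the iterate just before $i$ was added. The positively homogeneous function $\psi_i+\langle F_i(\bar x),\cdot\rangle$ attains a minimum on the cone $K_i$, so it is nonnegative there.

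When an index $j$ is added, Lemma 3.1 applies with $d_j=r_j$ and all other entries of $d$ zero. Thus $F_j$ changes by at most $r_j/\gamma$, and each other component changes by at most $r_j/(2\gamma)$. No index is added twice, so
$$\|F_i(x)-F_i(\bar x)\|\le\frac1{2\gamma}\Bigl(r_i+\sum_jr_j\Bigr)\le2\alpha_ir_i.$$
Since $x_i=0$, for $y_i\in K_i\setminus\{0\}$ the left side of (1) is at least
$$-2\alpha_ir_i\|y_i\|+\lambda_i+\alpha_i\|y_i\|^2=\alpha_i(\|y_i\|-r_i)^2\ge0.$$

*Necessity.* Let $H_i=K_i=\mathbb R$ and $\psi_i=0$. Testing (1) near $x_j$, at $0$, and at $\pm r_j$ shows that every solution satisfies
$$\begin{cases}F_j(x)=0\ \text{ and }\ |x_j|\ge r_j,&\text{if }x_j\ne0,\\ |F_j(x)|\le2\alpha_jr_j,&\text{if }x_j=0.\end{cases}\tag{8}$$
We shall prescribe $F$ at $2^n$ points and extend it by Theorem 2.1, a device familiar from performance estimation [14].

Relabel so that (7) fails for $i=1$, and choose $\tau\in(0,1)$ with
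$$\tau^2\Bigl(r_1+\sum_jr_j\Bigr)>4\gamma\alpha_1r_1.$$
Let $e_1,\dots,e_n$ be the standard basis, and put $S_k=\{1,\dots,k\}$ for $0\le k\le n$. Define
$$w^{S_0}=0,\qquad w^{S_k}=w^{S_{k-1}}+\frac{\tau^2r_k}{2\gamma}(e_1+e_k).$$
For every other $S\subseteq I$, put $w^S=\sum_{j\in S}3\alpha_jr_je_j$. Each $w^S$ is positive on $S$ and zero elsewhere.

Define $x^S$ by $x_j^S=0$ for $j\in S$ and $x_j^S=\Lambda>0$ for $j\notin S$, except that $x_k^{S_{k-1}}=\tau r_k$ for $1\le k\le n$. We claim that, for large $\Lambda$ and all $S\ne T$,
$$\langle w^T-w^S,x^S-x^T\rangle=\sum_{j\in S\setminus T}w_j^Sx_j^T+\sum_{j\in T\setminus S}w_j^Tx_j^S>\gamma\|w^S-w^T\|^2.\tag{9}$$
All summands are positive, and the right side does not depend on $\Lambda$. So only pairs for which no summand contains $\Lambda$ need attention.

For such a pair, assume $S\setminus T\ne\emptyset$, by symmetry. Then $T=S_{k-1}$ and $S\setminus T=\{k\}$ for some $k$. If $T\setminus S$ were nonempty, $S$ would also be an initial segment. Containing $k$, it would then contain $T$, a contradiction. Hence $S=S_k$. Since $\|e_1+e_k\|^2=2\langle e_1+e_k,e_k\rangle$, including for $k=1$, the right side of (9) equals $\tau^2r_kw_k^S$. The left side equals $\tau r_kw_k^S$, which is larger. This proves (9).

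By (2) and (9), the mapping $N(x^S)=-2\gamma w^S-x^S$ has Lipschitz constant $q<1$ on the finite set of the distinct points $x^S$. Extend it to $\mathbb R^n$ with the same constant, and put $F=(\mathrm{Id}+N)/(2\gamma)$. Then $F$ is $\gamma$-cocoercive and $(1-q)/(2\gamma)$-strongly monotone, and $F(x^S)=-w^S$.

Suppose $x$ solves (1), and let $S=\{j:x_j=0\}$. By (8), $\langle F(x)-F(x^S),x-x^S\rangle=0$, so $x=x^S$. Every possibility now contradicts (8):

- If $S=S_{k-1}$ with $1\le k\le n$, then $0<x_k<r_k$.
- If $S=I$, then $|F_1(x)|=\tau^2(r_1+\sum_jr_j)/(2\gamma)>2\alpha_1r_1$.
- Otherwise $S\neq\emptyset$, and $|F_j(x)|=3\alpha_jr_j$ for $j\in S$. □

Substituting $\alpha_i=\alpha$ in (7) and using special case (i) of Section 2 gives the following.

**Corollary 4.1** *If all $\alpha_i=\alpha$, condition (7) becomes*
$$\alpha\ge\frac1{4\gamma}\Bigl(1+\sum_{j\in I}\sqrt{\lambda_j/\lambda_{\min}}\Bigr),\qquad\lambda_{\min}=\min_j\lambda_j.$$
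*In particular, let $s,\lambda>0$, and let $\|\cdot\|_0$ count nonzero coordinates. The hard-thresholding map $x\mapsto\operatorname{prox}_{s\lambda\|\cdot\|_0}(x-sF(x))$ on $\mathbb R^n$ has a fixed point for every $F\in\mathcal F_\gamma$ if and only if $s\le2\gamma/(n+1)$.*

**Example 4.1** For equal parameters, an affine mapping already shows sharpness. Let $r=\sqrt{\lambda/\alpha}$ and $4\gamma\alpha<n+1$. Choose $\rho\in(0,r)$ with $(n+1)\rho>4\gamma\alpha r$, and define
$$2\gamma F_1(x)=x_1+x_n-(n+1)\rho,\qquad2\gamma F_j(x)=x_j-x_{j-1}-\rho\quad(j\ge2).$$
Here $2\gamma F-\mathrm{Id}$ is an isometry and the linear part of $F$ is injective, so $F\in\mathcal F_\gamma$.

By (8), a solution with $x_{j-1}=0$ also has $x_j=0$. Its zero set is therefore empty or of the form $\{k,\dots,n\}$. In the first case $x_1=\rho<r$. In the second, $|F_k(x)|=(n+k)\rho/(2\gamma)>2\alpha r$. Both contradict (8).

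We turn to scalar components. Let $H_i=\mathbb R$, let $\phi_i:\mathbb R\to\mathbb R$ be convex, and assume
$$4\gamma\alpha_i>1\quad(i\in I),\qquad\sum_{i\in I}c_i^2\le1,\quad\text{where }c_i=\frac1{4\gamma\alpha_i-1}.\tag{10}$$
The difficulty is that the sets $K_i$ may have gaps of very different lengths, and rounding across a long gap can destroy the inequality at a short one. We therefore open the gaps gradually, starting with the longest relative to $c_i$.

For the algorithm, let each $K_i$ be finite. Let $\widehat\phi_i$ interpolate $\phi_i$ linearly between consecutive points of $K_i$, and equal $+\infty$ outside their convex hull. It is proper, convex and lower semicontinuous, and $\widehat\phi_i\ge\phi_i$.

Let $C=(C_1,\dots,C_n)$, where $C_i$ is a nonempty set of consecutive points of $K_i$. For $t\ge0$, let $x(C,t)$ solve (3) with
$$\Psi_i=\widehat\phi_i+\iota_{[\min C_i-c_it,\ \max C_i+c_it]}.$$
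A *gap* of $C_i$ is an interval $(a,b)$ between consecutive points of $C_i$. Its *time* is $(b-a)/(2c_i)$.

**Iterative Algorithm 4.2** Put $C^1=(K_1,\dots,K_n)$. For $k=1,2,\dots$, proceed as follows.

1. Let $t_k$ be the largest time of a gap in $C^k$, or $0$ if there is no gap. Compute $x^k=x(C^k,t_k)$. If $t_k=0$, return $x^k$.
2. Choose a gap $(a,b)$ of some $C_i^k$ with time $t_k$. If $x_i^k\le(a+b)/2$, keep only the points of $C_i^k$ that are at most $a$. Otherwise keep only those that are at least $b$. Leave the other sets unchanged, and call the result $C^{k+1}$.

**Theorem 4.2** *Assume that $F\in\mathcal F_\gamma$ on $\mathbb R^n$, that each $K_i\subseteq\mathbb R$ is nonempty and closed, and that each $\phi_i:\mathbb R\to\mathbb R$ is convex. If (10) holds, then (1) has a solution. If the sets are also finite, Algorithm 4.2 finds one after solving at most $1+\sum_i(|K_i|-1)$ auxiliary systems.*

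*In particular, a common constant*
$$\alpha\ge\frac{1+\sqrt n}{4\gamma}$$
*suffices. For $n=1$ and $n=2$, no smaller common constant works for all such data.*

*Proof* *Finite sets.* Every cut discards a point, which bounds the number of steps. Let $x\in K$ be the output.

The times $t_k$ are nonincreasing. At time $t_k$, step 2 cuts the constraint interval at $(a+b)/2$ and retains a part containing $x_i^k$. Hence $x^k=x(C^{k+1},t_k)$. For $t\ge t'\ge0$, Lemma 3.1(iii) and (10) give
$$\bigl|F_i(x(C,t))-F_i(x(C,t'))\bigr|\le\frac{c_i+1}{2\gamma}(t-t')=2\alpha_ic_i(t-t').$$
Summing over the remaining steps, we get
$$\bigl|F_i(x)-F_i(x(C^k,t))\bigr|\le2\alpha_ic_it,\quad t\ge t_k.\tag{11}$$

Let $y_i\in K_i$ with $y_i>x_i$. Let $b$ be the successor of $x_i$ in $K_i$, and let $\kappa$ be the slope of $\widehat\phi_i$ on $[x_i,b]$. At the step $k$ where $b$ was discarded, the cut was made in the gap $(x_i,b)$. Thus $2c_it_k=b-x_i$ and $x_i^k\le(x_i+b)/2$.

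The point $x_i^k$ minimizes the convex function $v\mapsto\widehat\phi_i(v)+F_i(x^k)v$ on an interval containing $b$. Therefore $\kappa+F_i(x^k)\ge0$, and (11) gives $\kappa+F_i(x)\ge-\alpha_i(b-x_i)$. By convexity, $\phi_i(y_i)-\phi_i(x_i)\ge\kappa(y_i-x_i)$. So the left side of (1) is at least
$$\alpha_i(y_i-x_i)(y_i-b)\ge0.$$
The case $y_i<x_i$ is symmetric.

*A uniform bound.* Fix $p\in K$, subgradients $\xi_i\in\partial\phi_i(p_i)$, and a modulus $\mu$ of strong monotonicity. The point $z=x^1$ solves (3) for $(\widehat\phi_i)$. Testing at $p$ and using $\widehat\phi_i\ge\phi_i$ gives $\langle F(z)+\xi,z-p\rangle\le0$. Hence
$$\mu\|z-p\|\le\|F(p)+\xi\|.$$

Put $\tau=\max_i|z_i-p_i|/c_i$, and let $k$ be the first index with $t_k\le\tau$. We claim that $\operatorname{dist}(z_i,C_i^l)\le c_i\tau$ for all $i$ and all $l\le k$. This is clear for $l=1$. If it holds for $l$, then $z$ satisfies the interval constraints for every $t\ge\tau$, so $x(C^l,t)=z$. For $l<k$ this gives $x^l=z$, and the cut at a midpoint retains a point of $C_i^l$ nearest to $z_i$. The claim follows by induction.

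Thus $z=x(C^k,\tau)$, and (11) gives $|F_i(x)-F_i(z)|\le2\alpha_ic_i\tau$. Since $\mu\|x-z\|\le\|F(x)-F(z)\|$, the outputs are bounded uniformly over all finite product sets containing $p$.

*Closed sets.* Fix $p\in K$. Choose increasing finite sets $K_i^\nu\subseteq K_i$ that contain $p_i$ and have dense union in $K_i$. The corresponding solutions are bounded, so a subsequence converges to some $x\in K$. By continuity of $F$ and $\phi_i$, inequality (1) holds first for $y_i\in\bigcup_\nu K_i^\nu$, and then for all $y_i\in K_i$.

*Sharpness.* Take $K_i=\{-1,1\}$ and $\phi_i=0$. Then (1) says that $x_iF_i(x)\le2\alpha$ for all $i$. For $n=1$, the mapping $F(x)=x/\gamma$ forces $\alpha\ge1/(2\gamma)$.

For $n=2$, take $F=(\mathrm{Id}+R)/(2\gamma)\in\mathcal F_\gamma$, where $R$ is rotation through $\pi/4$. At each of the four points of $K$, one coordinate satisfies $x_i(Rx)_i=\sqrt2$. Solvability therefore forces $\alpha\ge(1+\sqrt2)/(4\gamma)$. □

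**Remark 4.1** By Remark 3.2, the components in Theorem 4.2 cannot be replaced by planar ones. The convexity of $\phi_i$ cannot be dropped either. Take $K_1=K_2=\mathbb R$, $\phi_i(v)=-|v|$, and let $F\in\mathcal F_1$ be the inverse of $u\mapsto(u_1-2u_2,\,2u_1+u_2)$. Testing near $x_i$ shows that a solution must have $x_i\ne0$ and $F_i(x)=s_i$, where $s_i=\operatorname{sign}x_i$. Then $|x_1|=1-2s_1s_2$ and $|x_2|=1+2s_1s_2$, which is impossible for any $\alpha_1,\alpha_2$.

**Remark 4.2** The four-point example is of matching-pennies type; compare [9, Example 1]. We do not claim that the order $\sqrt n$ is optimal. In the special case of affine $F$, $K_i=\mathbb Z$ and $\phi_i=0$, system (1) reads $|F_i(x)|\le\alpha_i$. There the solution of the Komlós problem [15], combined with the rounding theorem of [16], gives a constant independent of $n$. That argument uses both linearity and the equal spacing of the points.

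## 5 Conclusion

The quadratic perturbation of [3] has no effect on convex systems, but it can replace convexity. For single-valued, strongly monotone, Lipschitz mappings, we determined exactly how large it must be for one inequality with $m$ convex pieces, and for conic systems with sublinear costs and set-up charges. For convex costs on closed subsets of the line, the least common constant is $(1+\sqrt2)/(4\gamma)$ for two components and at most $(1+\sqrt n)/(4\gamma)$ in general. Its exact value for $n\ge3$, and the corresponding thresholds for multi-valued mappings, are not determined here.
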